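# Causal inference in social platforms without an interference network

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the total treatment effect (TTE) on social platforms usually rely on a surrogate network fixed before the experiment, and they miss every effect that travels outside it. We show that a platform can do without this network. Users exchange messages over $R$ rounds by arbitrary unknown rules, at most $d$ per user and round, and treatment may change who writes to whom. Write $K=(d+1)^R$. (1) We give a design that withholds a small random set of messages, and an estimator computed from the log of that single experiment. It is exactly unbiased for the TTE of the undisturbed platform, with no outcome model. (2) Its low-order versions have the expectation that the pseudo inverse estimator would have on the true network, with variance polynomial in $K$. On unknown contact graphs of degree $d$ and for fixed $R$, the first-order version has variance $O(K^3/n)$. This is minimax optimal under Bernoulli assignment up to logarithms, while a known network allows $K^2/n$. Without withholding, no design is uniformly consistent. (3) We prove a central limit theorem and give a consistent variance estimator for the first-order version, neither of which uses a network.

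## 1 Introduction

A social platform runs an A/B test to learn what would happen if a feature were launched to everyone. Because users share content and reply to each other, part of this total treatment effect (TTE) appears in the outcomes of other users. To recover that part, an estimator must decide whose outcomes to credit to whose treatment.

The usual answer is an interference network, which the platform does not know. Jiang, Deng, Wang and Wang (2024) describe the practice at WeChat, where a *surrogate network* is built from recent interactions. They analyze the pseudo inverse estimator on such a network. Its variance grows with the squared degree of the surrogate. Its *exogenous bias* is proportional to the influence that the surrogate omits, and does not shrink with the sample size. They leave open how to construct the surrogate and how to correct the bias of their variance estimator, and their central limit theorem needs a true network of bounded degree. Historical data cannot settle the first question, because a feature that promotes sharing creates interactions that have never occurred before.

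This paper lets the experiment construct its own surrogate. We use two abilities of a platform: it sees each message that a user composes, and it can withhold that message. There are three contributions.

1. We give a design and an estimator that are exactly unbiased for the TTE under arbitrary multi-round dynamics on an unknown, treatment-dependent network (Theorem 1). The estimator also cancels the disturbance caused by the withheld messages.
2. We determine the cost. Removing the exogenous bias at any fixed order costs a polynomial factor in variance (Theorem 2). At first order, and for a fixed number of rounds, our rate is optimal up to logarithms (Theorem 3). Withholding is necessary, and so is an exponential cost for the TTE when there is no outcome model (Theorem 4).
3. We obtain asymptotically exact confidence intervals at first order, with no knowledge of the dependence between users (Theorem 5).

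Section 2 discusses related work and Section 3 gives the model and the design. Section 4 treats bias, variance and lower bounds, and Section 5 treats inference. Section 6 concludes. Proofs are in the Appendix.

## 2 Related works

The pseudo inverse estimator is due to Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024). It requires the true network, as does the recent design and minimax theory of Kandiros et al. (2024, 2026) and Karwa and Airoldi (2026). Methods for an unknown network substitute other information. Examples are a noise model for observed edges (Li et al., 2021), known baselines with additive effects (Yu et al., 2022), and outcomes measured under several treatment fractions (Cortez et al., 2022; Shirani and Bayati, 2024). We use one assignment and one outcome per user.

Networks that respond to treatment are studied by Comola and Prina (2021), Gao (2024) and Shankar et al. (2025), through outcome models and instrumental variables. The closest work to our setting is Saint-Jacques et al. (2019), who analyze the message log of a Bernoulli experiment. Their outcome is the message count, and they assume that traffic between control users is undisturbed. Kuriksha and Hung (2026) consider experiments in which the treatment itself is applied to edges.

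Suppressing communications at random is an established way to measure the effect of an exposure on its recipient (Aral and Walker, 2011; Bakshy et al., 2012; see also Eckles et al., 2016). Recording who would have been exposed is the idea behind ghost ads (Johnson et al., 2017). We use both ideas. What we add is an exact identity that extends them to the effect of a user-level treatment through interacting, multi-step cascades, together with the resulting rates.

Three technical ideas have precedents. Our degree bound is analogous to that of Roughgarden et al. (2018) for parallel computation. Its combination with Markov's inequality for polynomials follows Nisan and Szegedy (1994). Removing a bias with a random number of correction terms resembles Rhee and Glynn (2015).

## 3 Setup

### 3.1 Messages and Logs

There are $n$ users and $R\ge1$ rounds. The initial state of user $i$ is its treatment $z_i\in\{0,1\}$. In each round every user composes messages, at most one to each other user. The recipients and contents are an arbitrary, user-specific function of its current state. Each message is then delivered or withheld, and each user appends the messages delivered to it to its state. The outcome $Y_i$ is an arbitrary function of the final state of $i$.

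We call such a collection of functions a *platform*. Any private randomness of the users is held fixed. A *run* is specified by $\vec z$ and the withholding decisions. The experimenter sees the treatments, the outcomes and the *log*, which lists the sender, recipient and round of each composed message.

**Assumption 1 (Bounded outcomes).** In every run, $|Y_i|\le1$ for all $i$.

**Assumption 2 (Bounded activity).** In every round of every run, each user composes at most $d$ messages and is the addressee of at most $d$ messages, where $d\ge1$.

Put $K=(d+1)^R$. In any run, at most $K$ users, including $i$, are joined to $i$ by a time-ordered chain of composed messages ending at $i$. The same holds for chains starting at $i$. Some bounds improve under the following strengthening of Assumption 2.

**Assumption 3 (Contact graphs).** For each round there is an unknown directed graph, with in- and out-degrees at most $d$, that contains the messages of that round in every run.

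The log is not itself a valid surrogate. Suppose that $k$ writes to $i$ only when treated, and that
$$Y_i=a+b\,\mathbf 1\{\text{the message is delivered}\}.\tag{1}$$
Let $z_k$ be Bernoulli$(p)$ and put $D_k=\frac{z_k}{p}-\frac{1-z_k}{1-p}$. The pseudo inverse estimator includes $Y_iD_k$ when $k$ is a surrogate neighbor of $i$. A historical surrogate misses the edge and contributes $0$. Using the log gives $E(Y_iD_kz_k)=a+b$. The correct value is $b$.

### 3.2 Potential Outcomes

Let $Y_i(\vec z)$ be the outcome when nothing is withheld. Let $\mu(q)$ be the expectation of $\frac1n\sum_iY_i(\vec z)$ under independent Bernoulli$(q)$ treatments, so that $\text{TTE}=\mu(1)-\mu(0)$. Fix $p\in(0,1)$ and define
$$\tau_\beta=\sum_{b=1}^{\beta}\frac{\mu^{(b)}(p)}{b!}\left[(1-p)^b-(-p)^b\right].\tag{2}$$
This is the expectation of the order-$\beta$ pseudo inverse estimator on the *true* network. It equals the TTE if the potential outcomes are polynomials of degree at most $\beta$.

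In particular, $\tau_1=\mu'(p)$ is the sum of the average direct and indirect effects of Hu et al. (2022). It is what the estimator of Jiang et al. (2024) would estimate if it had no exogenous bias. Their *endogenous bias* is the gap between $\tau_1$ and the TTE.

### 3.3 Design of Experiment

A *probe* $(k,s)$ consists of a source user $k$ and a pattern $s\in\{+,-,0\}^R$. Its sign is $\varepsilon(s)=(-1)^{\#\{t:\,s_t=-\}}$. Each probe has a *tag*, held initially by its source. Tags are bookkeeping that users do not see, and they are never lost.

Fix $\rho\in(0,1)$. Independently for each user $k$, draw $z_k\sim\text{Bernoulli}(p)$ and an independent list of $L_k$ probes with source $k$. The patterns are independent and uniform, and
$$P(L_k=0)=\pi_0=1-\rho,\qquad P(L_k=L)=\pi_L=\rho\,2^{-L}\quad(L\ge1).$$
The treatment and the list form the *type* $x_k$. Order all probes by source, and then by position in the list.

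When $j$ composes a message in round $t$, consider the probes whose tags $j$ holds at the start of that round.

1. If one of them has $s_t=0$, withhold the message and pass on no tags.
2. Otherwise, if one of them has $s_t=-$, withhold the message. Give the addressee the tag of the last such probe, and those tags of $j$ that come later in the order.
3. Otherwise, deliver the message and give the addressee all the tags of $j$.

The holders of one tag compose at most $d\sum_{t=1}^R(d+1)^{t-1}=K-1$ messages while holding it. The expected number of probes is $2n\rho$. Hence at most $2n\rho K$ messages are withheld in expectation.

## 4 Estimator

Let $\mathcal M_i$ be the set of users $k\ne i$ such that $L_k\ge1$ and $i$ ends up holding the tag of the *last* probe of $k$. These sets are the surrogate network that the experiment produces. Write $\varepsilon_k$ for the sign of that last probe, and put $\kappa=2\cdot3^R$. Define
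$$g_k(q)=\begin{cases}1+(q-p)D_k/\rho,&L_k=1,\\-1,&L_k\ge2,\end{cases}$$
and the weights
$$w_{ik}(q)=\begin{cases}\dfrac{\mathbf 1\{L_i=0\}}{1-\rho}\,\big(1+(q-p)D_i\big),&k=i,\\[2mm]1+\kappa\,\varepsilon_k\,g_k(q),&k\in\mathcal M_i,\\1,&\text{otherwise.}\end{cases}$$
The estimator is
$$\hat\mu(q)=\frac1n\sum_{i=1}^nY_i\prod_{k=1}^nw_{ik}(q).\tag{3}$$
It is a polynomial in $q$, and $\hat\tau_\beta$ is defined by (2) with $\hat\mu$ in place of $\mu$. Given the tags, $\hat\tau_\beta$ takes $O(\beta(n+\sum_i|\mathcal M_i|))$ operations to compute.

### 4.1 Bias

We first describe a single probe. A *system* is any $R$-round process in which each user emits signals as a function of its state, and updates its state as a function of that state and the incoming signals. A platform with nothing withheld is a system.

Given a system $\mathcal S$ and a probe $(k,s)$, define a new system $\mathcal S[k,s]$. A user's state is its $\mathcal S$-state together with a tag bit, and initially only $k$ is tagged. Untagged users emit their $\mathcal S$-signals. In round $t$, a tagged user

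- emits its $\mathcal S$-signals with the tag attached if $s_t=+$;
- replaces each $\mathcal S$-signal by a bare tag if $s_t=-$, in which case the recipient's $\mathcal S$-state is updated as though no signal had been sent;
- emits nothing if $s_t=0$.

Adding the probes to the platform one at a time, in their order, gives exactly rules 1–3.

**Lemma 1.** *Let $i\ne k$ and let $\phi$ be a function of the final $\mathcal S$-state of $i$. Write $\phi^s$ for its value in $\mathcal S[k,s]$, and $\phi^{\mathbf 0}$ for the case $s=(0,\dots,0)$, in which $k$ is silent. Then*
$$\phi-\phi^{\mathbf 0}=\sum_{s\in\{+,-,0\}^R}\varepsilon(s)\,\phi^s\,\mathbf 1\{i\text{ is tagged in }\mathcal S[k,s]\}.$$

*Proof.* See Appendix A.1.

The left side is the whole effect of $k$ on $i$. It includes effects that leave no path in the ordinary log, as when a message from $k$ stops a third user from writing to $i$. The right side involves only runs in which the tag of $k$ visibly reaches $i$.

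**Theorem 1 (Unbiasedness).** *For every platform, all $p,\rho\in(0,1)$ and all $q\in[0,1]$,*
$$E(\hat\mu(q))=\mu(q).$$
*Hence $E(\hat\tau_\beta)=\tau_\beta$ for every $\beta$, and $\hat\mu(1)-\hat\mu(0)$ is unbiased for the TTE.*

*Proof.* See Appendix A.2.

Under Assumption 2 we have $|\mathcal M_i|\le K-1$, so $\hat\mu$ has degree at most $K$. Thus $\hat\tau_K=\hat\mu(1)-\hat\mu(0)$ and $\tau_K=\text{TTE}$.

The target is the platform with nothing withheld, although the data come from a disturbed one. This is the reason for lists of probes: probe $L+1$ measures the disturbance caused by the first $L$, and the weight subtracts it. In example (1) with $R=1$, the unweighted mean of $Y_i$ is $a+bp(1-4\rho/5)$. The weights add $b(p\rho+q-p)$ from lists of length one and $-bp\rho/5$ from longer lists. The total is $a+bq$.

### 4.2 Variance

Let $p_0=\min(p,1-p)$, and set
$$(\Lambda,\Gamma)=(2K^2,K^3)\ \text{ under Assumption 2},\qquad(\Lambda,\Gamma)=(K,K)\ \text{ under Assumption 3}.$$

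**Theorem 2 (Variance Upper Bound).** *Suppose Assumption 1 and either Assumption 2 or 3 hold. If $\rho\le1/(16\kappa^2\Lambda)$, then for every $\beta\ge1$,*
$$\operatorname{Var}(\hat\tau_\beta)\le\frac{32\,\Gamma}{n}\left(\frac{9\kappa^2\Lambda}{\rho\,p_0^2}\right)^{\beta}.$$
*If $\rho=1/2$, then $E(\hat\tau_K-\mathrm{TTE})^2\le4\Gamma(3\kappa/p_0)^{2K}/n$.*

*Proof.* See Appendix A.3.

Since $\kappa\le2K^2$, the largest admissible $\rho$ gives variance $K^{O(\beta)}/n$ for fixed $p$. Under Assumption 3,
$$\operatorname{Var}(\hat\tau_1)=O\!\left(\frac{9^RK^2}{n\rho}\right),\qquad\text{which is }\ O\!\left(\frac{81^RK^3}{n}\right)\ \text{ at the largest admissible }\rho.\tag{4}$$
If the contact graphs were known, the ordinary pseudo inverse estimator would have variance at most $K^2/(np(1-p))$, by the argument for (A2) below. The next theorem shows that the extra factor $K$ cannot be avoided.

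A *procedure* assigns treatments, decides what to withhold using the treatments, the log so far and its own randomness, and reports any function of these and the outcomes. Its *risk* is its largest mean squared error over platforms satisfying Assumptions 1 and 3.

**Theorem 3 (Minimax Lower Bound).** *There are $c,Q_0>0$, depending only on $p$, such that the following holds whenever $Q=d^R\ge Q_0$ and $n\ge Q^3$. Every procedure with independent Bernoulli$(p)$ treatments, however many messages it withholds, has risk for $\tau_1$ at least*
$$\frac{c\,Q^3}{n\log^3Q}.$$

*Proof.* See Appendix A.4.

For fixed $R$ we have $Q\asymp K$. So in this range the minimax rate is $K^3/n$ up to a factor $\log^3K$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every method of assigning treatments.*

*(a) Let $n\ge4$. A procedure that withholds at most $m\le n/32$ messages in expectation on every platform has risk for the TTE at least $c/(m+1)$. This holds already for $d=R=1$ and linear potential outcomes.*

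*(b) Let $n\ge K$. Every procedure has risk for the TTE at least $c\min\{1,K2^K/n\}$.*

*Proof.* See Appendix A.5.

With $m=0$, part (a) says that complete logs do not suffice for consistency under any design. For fixed $d$ and $R$ and linear outcomes, taking $\rho=m/(2nK)$ in (4) gives error $O(1/m)$ for all $m\ge1$ up to a constant fraction of $n$. The estimator therefore uses its budget of withheld messages at the optimal rate.

Part (b) and Theorem 2 locate the limit of model-free estimation. For fixed $R$ and $p$, the TTE is consistently estimable when $K$ is at most a small multiple of $\log n$, and it is not when $\log_2n\le K\le n$.

## 5 Inference

Consider a sequence of experiments with $p$ fixed, in which $d$, $R$ and $\rho$ may depend on $n$. Put $\sigma^2=\operatorname{Var}(\hat\tau_1)$.

**Assumption 4 (Non-degeneracy).** $\liminf_{n\to\infty}n\rho\,\sigma^2>0$.

This is the natural scale, because about $n\rho$ users carry probes.

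### 5.1 Variance Estimator

Let $v_k=\kappa\varepsilon_kD_k$ if $L_k=1$, and $v_k=0$ otherwise. Define
$$X_k=v_k\sum_{i:\,k\in\mathcal M_i}Y_i,\qquad\hat\sigma^2=\frac1{(n\rho)^2}\sum_{k=1}^nX_k^2.$$

**Theorem 5.** *There is an absolute constant $C_*$ with the following property. Suppose Assumptions 1, 2 and 4 hold, $\rho K^{C_*}\to0$ and $n\rho/K^{C_*}\to\infty$. Then*
$$\frac{\hat\sigma^2}{\sigma^2}\xrightarrow{\,P\,}1\qquad\text{and}\qquad\frac{\hat\tau_1-\tau_1}{\hat\sigma}\xrightarrow{\,d\,}N(0,1).$$

*Proof.* See Appendix A.6.

The theorem allows $K$ to grow as a small power of $n$. The variance estimator of Jiang et al. (2024) has one bias term from missing edges and another from heterogeneous effects. Neither appears here, because the independent sampling of probes dominates the variance.

### 5.2 Hypothesis Testing

Let $\Phi$ be the standard normal distribution function. By Theorem 5, the interval $\hat\tau_1\pm\Phi^{-1}(1-\alpha/2)\hat\sigma$ has asymptotic coverage $1-\alpha$ for $\tau_1$. It is an interval for the TTE when outcomes are linear, and also when they are quadratic and $p=1/2$.

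For any $\beta$, let $B$ be the applicable bound of Theorem 2. By Chebyshev's inequality, $\hat\tau_\beta\pm\sqrt{B/\alpha}$ covers $\tau_\beta$ with probability at least $1-\alpha$ for every $n$. Taking $\beta=K$ gives a test of $\text{TTE}=0$ that needs neither a network nor an outcome model.

## 6 Conclusion

When interference travels through messages that the platform carries, the exogenous bias of a surrogate network can be removed exactly. The platform must withhold some messages, and a simple product of weights then corrects both for the unknown network and for the withholding. At first order and for fixed $R$, ignorance of the network multiplies the attainable variance $K^2/n$ by $K$, up to logarithms.

The results have three limitations. First, interference that bypasses the platform's messages is outside the model, as are users with unbounded activity and dynamics with infinitely many rounds. Second, the design must be in place during the experiment. By Theorem 4(a), no reanalysis of an ordinary A/B test has the same guarantee. Third, we have not determined the optimal dependence on $R$, or the optimal power of $K$ for $\beta>1$ or under Assumption 2 alone. The constants are not optimized, and the design has not been evaluated empirically.

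## A Proofs

### A.1 Proof of Lemma 1

We pair off patterns of opposite sign in two ways.

First, if $s\ne(+,\dots,+)$, let $t$ be the last round with $s_t\ne+$, and exchange $-$ and $0$ in that round. The two runs agree before round $t$. In round $t$, no $\mathcal S$-signal of a tagged user arrives in either run, so the $\mathcal S$-states still agree. Afterwards every $\mathcal S$-signal arrives regardless of tags. The two runs thus give the same value of $\phi$, and
$$\sum_s\varepsilon(s)\phi^s=\phi^{(+,\dots,+)}=\phi.$$

Second, if $s\ne\mathbf 0$, let $t$ be the last round with $s_t\ne0$, and exchange $+$ and $-$ in that round. After round $t$ the two runs have the same set $U$ of tagged users. Users outside $U$ have heard only from users who were untagged at the time, so their states agree. After round $t$ the users in $U$ emit nothing, so $U$ stays fixed and the states outside $U$ continue to agree. For $s=\mathbf 0$, user $i$ is never tagged. Hence
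$$\sum_s\varepsilon(s)\phi^s\,\mathbf 1\{i\text{ is untagged}\}=\phi^{\mathbf 0}.$$
Subtracting the two displays proves the lemma. ∎

### A.2 Proof of Theorem 1

Fix $i$ and $q$. Put $r_k=1+(q-p)D_k$, which is the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ at $z_k$. For $0\le k\le n$, let $E_k$ refer to the experiment in which users $1,\dots,k$ follow the design, while the others have Bernoulli$(q)$ treatments and no probes. We show that
$$E_k\Big(Y_i\prod_{l\le k}w_{il}\Big)=E_{k-1}\Big(Y_i\prod_{l<k}w_{il}\Big).$$
Chaining these identities from $k=n$ to $k=1$ and averaging over $i$ proves the theorem.

Condition on $x_1,\dots,x_{k-1}$ and $z_{k+1},\dots,z_n$, and put $\phi=Y_i\prod_{l<k}w_{il}$. If $k=i$, then $E(w_{ii}\phi)=E(r_i\phi\mid L_i=0)$, which is the claim.

Let $k\ne i$. Let $\mathcal S$ be the platform with the probes of users $1,\dots,k-1$ added. Then $\phi$ is a function of the final $\mathcal S$-state of $i$, and the probes of $k$ are the last ones added. Let $f_L(z_k)$ be the mean of $\phi$ given $z_k$ and $L_k=L$. Let $f_\emptyset$ be the value of $\phi$ when $k$ emits nothing. This value depends neither on $z_k$ nor on the probes of $k$.

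Apply Lemma 1 to the last probe of $k$, treating its earlier probes as part of the system. This gives
$$E\big(\kappa\varepsilon_k\mathbf 1\{k\in\mathcal M_i\}\phi\mid z_k,\,L_k=L+1\big)=2\big(f_L(z_k)-f_\emptyset\big).$$
When $L_k=L+1$, the definition of $g_k$ gives $2\pi_{L+1}g_k=r_k\mathbf 1\{L=0\}-\pi_L$. Therefore
$$E(w_{ik}\phi\mid z_k)=\sum_{L\ge0}\pi_Lf_L+\sum_{L\ge0}\big(r_k\mathbf 1\{L=0\}-\pi_L\big)(f_L-f_\emptyset)=r_kf_0-(r_k-1)f_\emptyset.$$
The series converge because $\phi$ takes finitely many values. Since $E(r_k)=1$, averaging over $z_k$ leaves $E(r_kf_0)$. This is the mean of $\phi$ when $k$ has a Bernoulli$(q)$ treatment and no probes. ∎

### A.3 Proof of Theorem 2

Let each tag carry the identity of its probe and the type of its source. The whole experiment is then a system in which user $k$ starts in state $x_k$. A *local statistic* of $i$ is a bounded function of the final state of $i$ in this system. Examples are $Y_i$, the weights $w_{ik}$, and
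$$N_i=|\mathcal M_i|+\mathbf 1\{L_i\ge1\}.$$
A function has *degree at most $m$* if it is a finite sum of bounded functions of at most $m$ coordinates each.

**Lemma A.1.** *Under Assumption 2, every local statistic has degree at most $K$ in the types. Changing one type changes the final states of at most $K^2$ users.*

*Proof.* Let $\phi$ be a local statistic of $i$, and let $\Delta_k$ denote the difference between two values of $x_k$. For $k\ne i$, the term $\phi^{\mathbf 0}$ in Lemma 1 does not depend on $x_k$. So
$$\Delta_k\phi=\sum_s\varepsilon(s)\,\Delta_k\big(\phi^s\,\mathbf 1\{i\text{ holds the new tag}\}\big).$$
Each bracket is a function of the state of $i$ in an enlarged system, so the step can be repeated. After doing so for $K$ distinct users other than $i$, every term requires $i$ to hold tags from all $K$ of them. In each enlarged system, signals travel along the composed messages of some run of the platform. Thus at most $K-1$ other users can get a tag to $i$, and every term is zero.

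Hence all mixed differences of $\phi$ in more than $K$ coordinates vanish. Expanding $\phi$ by inclusion–exclusion around a fixed type vector proves the first claim.

For the second claim, compare the two runs. A user's state can begin to differ only if, in one of the runs, it is addressed by a user whose state already differs. The number of such users grows by a factor of at most $2d+1$ per round, and $(2d+1)^R\le K^2$. ∎

We use Markov's inequality: a polynomial $f$ of degree at most $m$ satisfies $\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|$.

**Lemma A.2.** *Let $\phi$ be a function of finitely many independent probe lists drawn from the design. Suppose that $|\phi|\le B$, that $\phi$ has degree at most $m$, and that $\phi=0$ whenever fewer than $r$ lists are nonempty. Then $|E\phi|\le B(2m^2\rho)^r$.*

*Proof.* The law of a list is affine in $\rho\in[0,1]$. So $E\phi$ is a polynomial in $\rho$ of degree at most $m$, bounded by $B$ on $[0,1]$. It is $O(\rho^r)$ at zero. By Markov's inequality its $r$th derivative is bounded by $B(2m^2)^r$, and Taylor's theorem gives the claim. ∎

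We next show that, for all local statistics $\phi_1,\dots,\phi_n$ of the respective users,
$$P(N_i\ge r)\le(\Lambda\rho)^r,\tag{A1}$$
$$\operatorname{Var}\Big(\sum_i\phi_i\Big)\le\Gamma\sum_iE(\phi_i^2).\tag{A2}$$
Write $\phi_i=\sum_S\phi_{i,S}$ for the orthogonal Hoeffding decomposition in the types.

*Under Assumption 2.* Inequality (A1) follows from Lemmas A.1 and A.2, applied to $\mathbf 1\{N_i\ge r\}$ given $\vec z$. Let $\Delta_l$ be the change caused by resampling $x_l$. At most $K^2$ of the differences $\Delta_l\phi_i$ are nonzero. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\Big(\sum_i\phi_i\Big)\le\frac{K^2}2\sum_{i,l}E(\Delta_l\phi_i)^2=K^2\sum_{i,S}|S|\,E(\phi_{i,S}^2)\le K^3\sum_iE(\phi_i^2).$$

*Under Assumption 3.* The state of $i$ depends only on the types in the set $C_i$ of users with a time-ordered path to $i$ in the contact graphs. We have $|C_i|\le K$, so $P(N_i\ge r)\le\binom Kr\rho^r$. Each nonempty set $S$ lies in at most $K$ of the sets $C_i$. Hence $E(\sum_i\phi_{i,S})^2\le K\sum_iE(\phi_{i,S}^2)$, and summing over $S\neq\emptyset$ gives (A2).

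Now write $\hat\tau_\beta=\frac1n\sum_iT_i$, where $T_i$ is the contribution of $i$ in (3), and put $u=p_0\sqrt{\rho/\Lambda}/(3\kappa)\le p_0$. Regard each weight as an affine function of $q-p$. Replace its coefficients by their absolute values and evaluate at $u$. For $w_{ii}$ the result is at most $4$. For $k\in\mathcal M_i$ it is at most
$$1+\kappa+\frac{\kappa u}{\rho p_0}\le\frac{7\kappa}6+\frac1{3\sqrt{\rho\Lambda}}\le W:=\frac5{8\sqrt{\rho\Lambda}}.$$
The brackets in (2) have absolute value at most $1$, so $|T_i|\le4u^{-\beta}W^{N_i}$. Since $W^2\Lambda\rho<1/2$, inequality (A1) gives $E(T_i^2)\le32u^{-2\beta}$. The first bound now follows from (A2).

If $\rho=1/2$, every weight has absolute value at most $3\kappa/p_0$ at $q=0$ and $q=1$. So $|T_i|\le2(3\kappa/p_0)^K$ for $\beta=K$, and (A2) and Theorem 1 give the second bound. ∎

### A.4 Proof of Theorem 3

Constants depend only on $p$, and $Q$ is taken sufficiently large. Put $H=\lfloor Q/2\rfloor$ and $\nu=\lfloor p(1-p)n/(10Q)\rfloor$.

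**A random platform.** There are $\nu$ groups of $Q$ *readers*, each group identified with $\{1,\dots,d\}^R$. The other $n'=n-\nu Q$ users are *senders*, with outcome $0$. Draw $h_1,\dots,h_\nu$ independently and uniformly from $\{0,\dots,H\}$. Allocate to group $g$, uniformly without replacement, $H$ *steady* senders and $h_g$ *conditional* senders. Give them distinct, uniformly random addresses in $\{1,\dots,d\}^R$. The remaining senders are *idle* and never write.

In round 1, each steady sender and each treated conditional sender writes to the $d$ readers of its group that agree with its address in coordinates $2,\dots,R$. In round $t\ge2$, each reader sends the list of senders it has heard of, even if empty, to the readers of its group that differ from it only in coordinate $t$. Assumption 3 holds. If nothing is withheld, every reader hears of every sender that wrote to its group.

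A reader of group $g$ has outcome $\xi_{g,a}$ if it has heard of all $H$ steady senders and exactly $a$ conditional senders. Otherwise its outcome is $0$. Given the $h_g$, the variables $\xi_{g,a}$, $0\le a\le H$, are independent signs with mean $\theta\psi(h_g,a)$, where
$$\psi(h,a)=\mathbf 1\{a\le pH/4\}\tanh\frac{a-ph}{\sqrt H}.$$
Write $P_\theta$ for the joint law of the platform and the experiment. Let $A_g$ and $V_g$ count the treated conditional and treated steady senders of group $g$. Let $B$ count the treated idle senders.

**Step 1: the estimand.** Differentiating the binomial law gives
$$\tau_1=\frac{Q}{np(1-p)}\sum_gE\big(\xi_{g,A_g}(A_g-ph_g)\mid h_g,\xi_g\big).$$
The summands are independent and bounded by $\sqrt H$, so $\operatorname{Var}(\tau_1)\le CQ^2/n$. Each has mean $\theta E(\psi(h_g,A_g)(A_g-ph_g))$, and the integrand is nonnegative. By the central limit theorem, with probability bounded below we have both $H/16\le h_g\le H/8$ and $\sqrt H\le A_g-ph_g\le2\sqrt H$. On this event the integrand is at least $\sqrt H\tanh1$. Thus, for $\theta>0$,
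$$E_0(\tau_1)=0,\qquad E_\theta(\tau_1)\ge c_1\theta\sqrt Q.\tag{A3}$$

**Step 2: decoupling the groups.** Let $\mathcal O$ record the treatments, the procedure's randomness, and the identity, group, address and kind of every sender that writes. It determines the log and all withholding decisions. By symmetry, its law given $(h,\xi,A,V,B)$ depends only on $(A,V,B)$.

Given $(h,\xi,A,V)$, the count $B$ is binomial with between $0.9n$ and $n$ trials. Its mean is $b_0+\sum_g(A_g-ph_g)$, where $b_0=p(n'-\nu H)-\sum_gA_g$.

Define $\tilde P_\theta$ by drawing $B$ uniformly from the integers within $\sqrt n$ of $b_0$, and keeping the law of $(h,\xi,A,V)$ and the conditional law of $\mathcal O$. These integers lie between $0$ and the number of silent senders, so $\tilde P_\theta$ is well defined. By Chebyshev's inequality, the event
$$\mathcal E=\Big\{\Big|\sum_g(A_g-ph_g)\Big|\le\sqrt n\Big\}$$
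has probability at least $0.99$. On $\mathcal E$, the local limit theorem gives each of these integers binomial probability at least $c/\sqrt n$. So for every event $F$ determined by $(h,\xi,\mathcal O)$,
$$P_\theta(F)\ge c_2\tilde P_\theta(F\cap\mathcal E).\tag{A4}$$

Under $\tilde P_\theta$, the law of $\mathcal O$ does not depend on $\theta$. Given $\mathcal O$, the pairs $(h_g,\xi_g)$ are independent, and each has its conditional law given $A_g$.

**Step 3: what the outcomes reveal.** Suppose a reader misses $j$ of the senders that wrote to its group. Its outcome is $\xi_{g,A_g-j}$ if all $j$ are conditional, and $0$ otherwise. Call a group *bad* if some reader reveals such an entry with $j>J$. This is determined by $\mathcal O$.

Condition on $(A,V,B)$, the treatments, the log and the procedure's randomness. The missed sets are then fixed. The conditional senders that wrote to group $g$ form a uniform $A_g$-subset of the $A_g+V_g$ treated senders that did so. If $V_g\ge pH/2$, a given set of $j$ of the writers is therefore entirely conditional with probability at most $(1+p/2)^{-j}$. Taking $J=\lceil C\log Q\rceil$, we obtain
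$$\tilde P_\theta(g\text{ is bad})\le Q(1+p/2)^{-J}+e^{-pH/8}\le Q^{-2}.$$

**Step 4: information in one group.** We drop the index $g$ and claim that
$$\big|E(\psi(h,A-j)\mid A)\big|\le C(j+1)/\sqrt H,\qquad0\le j\le\min(J,A).\tag{A5}$$
If $A>pH/2$, the left side is zero. Let $A=a\le pH/2$. The conditional law of $h$ is proportional to $\binom ha(1-p)^h$ on $a\le h\le H$. Thus $h+1$ is distributed as a sum of $a+1$ independent geometric variables $G_l$ of mean $1/p$, conditioned to be at most $H+1$. The condition fails with probability at most $e^{-pH/8}$, so we may drop it.

Then $a-j-ph=S+p-1-j$, where $S=\sum_l(1-pG_l)$ has centered summands. Replace these summands by their negatives one at a time. The first two moments are unchanged and $\tanh'''$ is bounded, so each replacement changes $E\tanh(S/\sqrt H)$ by at most $CH^{-3/2}$. Since $\tanh$ is odd, it follows that $|E\tanh(S/\sqrt H)|\le C/\sqrt H$. As $\tanh$ is $1$-Lipschitz, (A5) follows.

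Set $\theta^2=\eta Q^2/(nJ^3)$ for a small constant $\eta$, so that $\theta^2\le1/Q$. For a group that is not bad, reveal all $\xi_{A-j}$ with $0\le j\le\min(J,A)$. Given $\mathcal O$, their likelihood ratio under $\tilde P_\theta$ against $\tilde P_0$ is the average of $\prod_j(1+\theta\psi(h,A-j)\xi_{A-j})$ over the law of $h$ given $A$. By (A5), the $\chi^2$ divergence is
$$\sum_{I\ne\emptyset}\theta^{2|I|}\Big[E\Big(\prod_{j\in I}\psi(h,A-j)\,\Big|\,A\Big)\Big]^2\le C\Big(\frac{\theta^2J^3}{Q}+\theta^4J^2\Big)\le\frac{C'\theta^2J^3}{Q}.$$
This also bounds the Kullback–Leibler divergence. For a bad group, reveal all $H+1$ entries. By convexity, their divergence is at most $(H+1)\theta^2$.

**Step 5: conclusion.** The data are a function of $\mathcal O$ and the revealed entries. By Steps 2–4, the Kullback–Leibler divergence between their laws under $\tilde P_\theta$ and $\tilde P_0$ is at most $C\nu\theta^2J^3/Q\le C\eta$. By Pinsker's inequality, we can fix $\eta$ so that the total variation distance is at most $1/4$.

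Put $\gamma=c_1\theta\sqrt Q$. Then $\operatorname{Var}(\tau_1)/\gamma^2\le CJ^3/(\eta Q)$, which tends to zero. By (A3), with probability at least $0.99$ we have $\tau_1\le\gamma/4$ under $\tilde P_0$ and $\tau_1\ge3\gamma/4$ under $\tilde P_\theta$. Every estimator $\hat\tau$ satisfies
$$\tilde P_0(\hat\tau\ge\gamma/2)+\tilde P_\theta(\hat\tau<\gamma/2)\ge3/4.$$
So under one of the two laws, $\{|\hat\tau-\tau_1|\ge\gamma/4\}\cap\mathcal E$ has probability at least $1/3$. By (A4), the risk is at least $c_2\gamma^2/48\ge cQ^3/(n\log^3Q)$. ∎

### A.5 Proof of Theorem 4

Let $\theta$ be uniform on $[0,1]$, and given $\theta$ let $y_1,\dots,y_h$ be independent Bernoulli$(\theta)$. Suppose $M\le h/2$ of them, chosen independently of $(\theta,y)$, are revealed. The expected posterior variance of $\theta$ is $1/(6(M+2))$. The unrevealed entries have conditional mean $\theta$, so every estimator of $\sum_jy_j$ has mean squared error at least
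$$\frac{(h-M)^2}{6(M+2)}\ge\frac{h^2}{24(M+2)}.\tag{A6}$$

**(a)** Take $h=\lfloor n/4\rfloor\ge n/8$ senders with outcome $0$. Give them distinct, uniformly random targets among the other users. Sender $j$ writes to its target only if treated. The target's outcome is $1$ if the message is delivered and $y_j$ otherwise. The remaining $n-2h$ users have constant outcomes in $\{0,1\}$. Their number of ones $B$ is uniform on $\{0,\dots,n-2h\}$, and the ones are placed uniformly. The potential outcomes are linear, and $\text{TTE}=\frac1n\sum_j(1-y_j)$.

Withholding $M$ messages reveals $M$ of the $y_j$, chosen independently of $(\theta,y)$. The non-senders absent from the log show a uniformly arranged binary vector with $S+B$ ones, where $S\le h$ is the sum of the $y_j$ over control senders. Each value of $S+B$ in $\{h,\dots,n-2h\}$ has probability $1/(n-2h+1)$, whatever $y$ and the procedure's choices are. So with conditional probability at least $1/2$, this vector carries no information about $y$.

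Also $M\le2m\le h/2$ with probability at least $1/2$. By (A6), the risk is at least $h^2/(96n^2(2m+2))$.

**(b)** There is an arm $b\in\{0,1\}$ that contains at most $n/2$ users with probability at least $1/2$. Form $h=\lfloor n/K\rfloor$ uniformly random disjoint groups, each identified with $\{0,\dots,d\}^R$. In round $t$, each member sends all the treatments it knows to the $d$ members that differ from it only in coordinate $t$. A member of group $j$ has outcome $y_j$ if it has learned that its whole group is in arm $b$. All other outcomes are $0$. Then $\text{TTE}=\pm\frac Kn\sum_jy_j$, with the sign determined by $b$.

Only groups lying entirely in arm $b$ can reveal their $y_j$. When that arm has at most $n/2$ users, their number $M$ has mean at most $h2^{-K}$. So with probability at least $1/4$ we have $M\le h2^{1-K}\le h/2$. The claim follows from (A6) and $Kh\ge n/2$. ∎

### A.6 Proof of Theorem 5

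Write $a\lesssim b$ if $|a|\le C_pK^Cb$, where $C$ is absolute and $C_p$ depends only on $p$. Take $C_*$ to exceed twice each of the finitely many exponents that occur. Put $s=n\rho\sigma$, so that $s^2\ge cn\rho$. A quantity that is $\lesssim n\rho^2$ is then $o(s^2)$, and one that is $\lesssim1$ is $o(s)$.

**Step 1: linearization.** Let $F=\sum_kX_k=\sum_iY_i\sum_{k\in\mathcal M_i}v_k$. For $k\in\mathcal M_i$ we have $w_{ik}'(p)=v_k/\rho$ and $|w_{ik}(p)|\le1+\kappa$. Since $\hat\tau_1=\hat\mu'(p)$, we can write $n\rho\hat\tau_1-F=\sum_ie_i$ with the local statistics
$$e_i=\rho Y_i\Big(\prod_kw_{ik}\Big)'(p)-Y_i\sum_{k\in\mathcal M_i}v_k.$$
If $\mathcal M_i=\emptyset$, then $e_i=\rho Y_iD_iw_{ii}(p)$. If $\mathcal M_i=\{k\}$ and $L_i=0$, then $e_i=\rho Y_i(D_iw_{ik}(p)+v_k)/(1-\rho)$. So $e_i\lesssim\rho$ when $N_i\le1$. In all cases $e_i\lesssim(1+\kappa)^{N_i}$. By (A1), $E(e_i^2)\lesssim\rho^2$, and by (A2),
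$$\operatorname{Var}(n\rho\hat\tau_1-F)\lesssim n\rho^2.\tag{A7}$$

**Step 2: isolating the probes.** By Lemma A.1, $F$ and each $X_k$ have degree at most $K$, and changing one type changes $F$ by $\lesssim1$. Also $X_k\lesssim1$, because a tag reaches at most $K$ users. Let $X_k^0$ be the common value of $X_k$ and $F$ when every list except that of $k$ is emptied. Put $F^0=\sum_kX_k^0$. We claim that, for any change $\Delta_l$ of a single type,
$$\sum_k|\Delta_lX_k^0|\lesssim1.\tag{A8}$$

The term $k=l$ is $\lesssim1$. For a set $S$ not containing $l$, let $f(S)$ be the change in $F$ caused by the change of $z_l$ when only the lists of $S$ are kept. Then $f\lesssim1$, $f(\emptyset)=0$ and $f(\{k\})=\Delta_lX_k^0$. Form $S$ by including each $k$ with $f(\{k\})>0$ independently with probability $u$. The mean of $f(S)$ is a polynomial in $u$ of degree at most $K$, and it is $\lesssim1$ on $[0,1]$. Its derivative at zero is the sum of the positive $f(\{k\})$, which is therefore $\lesssim1$ by Markov's inequality. The negative terms are handled in the same way, which proves (A8).

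Now let $\Delta_l$ resample $x_l$, and condition on all treatments. The squares $(\Delta_l(F-F^0))^2$ and $(X_k-X_k^0)^2$ are $\lesssim1$ and have degree at most $2K$ in the lists. They vanish unless at least two lists are nonempty. Lemma A.2 and the Efron–Stein inequality give
$$\operatorname{Var}(F-F^0)\lesssim n\rho^2,\qquad E\sum_k(X_k-X_k^0)^2\lesssim n\rho^2.\tag{A9}$$

**Step 3: normality.** Given $\vec z$, the $X_k^0$ are independent, and $X_k^0=0$ when $L_k=0$. Define
$$U(\vec z)=E(F^0\mid\vec z)=\rho\sum_kE(X_k^0\mid\vec z,L_k\ge1),$$
$$V(\vec z)=\sum_kE((X_k^0)^2\mid\vec z)=\rho\sum_kE((X_k^0)^2\mid\vec z,L_k\ge1).$$
Apply (A8) with all lists nonempty. It shows that changing one treatment changes $U$ and $V$ by $\lesssim\rho$. Both therefore have variance $\lesssim n\rho^2$.

Put $Z=F^0-U$. By (A7), (A9) and Theorem 1,
$$E\big(n\rho(\hat\tau_1-\tau_1)-Z\big)^2=o(s^2).$$
In particular $E(Z^2)/s^2\to1$. Moreover,
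$$V-\operatorname{Var}(Z\mid\vec z)=\sum_k\big(E(X_k^0\mid\vec z)\big)^2\lesssim n\rho^2,$$
and $\operatorname{Var}(V)=o(s^4)$. So $V/s^2$ and $\operatorname{Var}(Z\mid\vec z)/s^2$ both tend to $1$ in probability. Given $\vec z$, the variable $Z$ is a sum of independent centered terms that are uniformly $o(s)$. The Berry–Esseen theorem, applied conditionally, gives $Z/s\to N(0,1)$. Hence $(\hat\tau_1-\tau_1)/\sigma\to N(0,1)$.

**Step 4: the variance estimator.** Given $\vec z$, the sum $\sum_k(X_k^0)^2$ has mean $V$ and variance $\lesssim n\rho$, which is $o(s^4)$. Thus $\sum_k(X_k^0)^2/s^2\to1$ in probability. By (A9) and the triangle inequality in $\ell_2$, the same holds for $\sum_kX_k^2/s^2=\hat\sigma^2/\sigma^2$. Slutsky's lemma completes the proof. ∎
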